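\documentclass[onecolumn,11pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\E}{\mathbb{E}}

\title{\large\bfseries On the Tightness of the Partially Smoothed Converse\\
for Teleportation \& Quantum Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3\baselineskip}

\begin{abstract}
Abdelhadi and Renes used the partially smoothed conditional min-entropy to show that discarding the small eigenvalues of a quantum source is an optimal compression scheme at second order. We ask how far their converse and their conclusion extend.
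Our main result is an exact formula, in finite dimensions, for the best fidelity with which any source can be teleported to a receiver without side information, using any pure entangled state and returning any other. The optimum is attained with one-way classical communication and cannot be exceeded by separable operations. It shows that the partially smoothed converse has no slack for this task when the returned state is maximally entangled or absent.
For i.i.d.\ sources and pure resources with positive entropy variances, it also shows that concentrating the entanglement and then compressing is strictly suboptimal at second order. Sending $n$ copies of such a source with $n$ copies of its purification has limiting entanglement fidelity $4/9$, against $1/3$ for concentration followed by compression.
Finally, for nonlattice sources (which excludes qubits), we find the optimal compression length up to $o(1)$ when a classical message with a fixed number $K$ of values accompanies the quantum register. Here the converse falls short by an explicit constant, which is $\log_2(e/2)$ qubits for $K=1$ and is positive for every finite $K$.
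\end{abstract}

\section{Introduction}
Smooth entropies bound the cost of many quantum information processing tasks, usually up to additive terms and shifts of the smoothing parameter. Anshu \emph{et al.}~\cite{ABJT} sharpened the bounds for state merging with the partially smoothed conditional min-entropy $H_{\min}^{\eps}(A|\dot R)$, in which smoothing may not increase the marginal on the reference $R$. Abdelhadi and Renes~\cite{AR} reduced this quantity to a quadratic program for pure states. Since a compression code followed by teleportation is a merging protocol, the dimension $M$ of any code with entanglement fidelity $1-\eps$ satisfies
\begin{align}\label{eq:converse}
\log M\geq -H_{\min}^{\sqrt\eps}(A|\dot R)_\psi\,,
\end{align}
where $\psi_{AR}$ purifies the source. They deduced that the cut-off code of Schumacher~\cite{Schumacher}, which keeps the $M$ largest eigenvalues, is optimal at second order.

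Since then, the strong converse exponent of the partially smoothed entropy has been found for pure and classical states by Berta and Yao~\cite{BY}, and in general by Berta \emph{et al.}~\cite{BCRT}. Related second-order expansions for privacy amplification appear in~\cite{BCT}. Closest to this paper is the work of Farber and Gour~\cite{FG}. They proved that the cut-off code is exactly optimal among unassisted codes, and that classical communication helps in single-shot compression.

The reduction behind \eqref{eq:converse} uses maximal entanglement, and it grants unlimited classical communication. We examine both features. For entanglement that is not maximal, exact results are known when the source is uniform or trivial. Teleportation of a uniform source was optimized by the Horodeckis~\cite{HHH} and by Banaszek~\cite{Banaszek}, and its error-free version was studied by Gour~\cite{Gour}. Conversion of one pure state into another, with no source to send, was settled by Nielsen~\cite{Nielsen} and by Vidal, Jonathan, and Nielsen~\cite{VJN}. A nonuniform source is harder. Different parts of its spectrum need different amounts of entanglement, and Alice cannot measure which part she holds without disturbing the entanglement with $R$.

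\paragraph{Outline \& Contributions}
All systems are finite-dimensional, and the receiver has no side information about the source.
\begin{itemize}
\item In Section~\ref{sec:red} we solve the one-shot problem exactly. For a source with eigenvalues $p_i$ and a pure resource with Schmidt probabilities $r_j$, the optimal root fidelity under local operations and classical communication (LOCC) is
\begin{align}\label{eq:intro}
\max_{\Gamma}\ \sum_{i,j}p_i\sqrt{r_j\Gamma_{ij}}\,,
\end{align}
where $\Gamma$ ranges over doubly substochastic matrices. Theorem~\ref{thm:main} also lets the protocol return an arbitrary pure state. When that state is maximally entangled or absent, the partially smoothed converse is both necessary and sufficient.

\item In Section~\ref{sec:asym} we derive the second-order cost for i.i.d.\ sources and resources with positive entropy variances. At every error level, protocols that first concentrate the resource into maximally entangled states need order $\sqrt n$ more copies of it. This holds even if the cut-off is adapted to the random yield of the concentration. The optimality of the cut-off in~\cite{AR} therefore depends on the resource being flat.

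\item In Section~\ref{sec:qc} we return to a noiseless quantum register and limit the classical message to $K$ values. We give an exact variational formula for the one-shot fidelity. For nonlattice sources we then evaluate the compression length up to $o(1)$ for each $K$, which determines the asymptotic gap in \eqref{eq:converse} and how it closes as $K$ grows.
\end{itemize}
The one-shot problems for a noiseless register with no classical communication or with unlimited classical communication arise below as special cases. In view of~\cite{FG}, we claim no priority for these two.

\section{Mathematical setup}
Logarithms are natural, and $F(\omega,\sigma)=\|\sqrt\omega\sqrt\sigma\|_1$ is the root fidelity. The source $\rho_A$ has eigenvalues $p_1\geq\dots\geq p_d>0$. We take $A$ to be its support and write $\ket\psi_{AR}=\sum_i\sqrt{p_i}\ket{ii}$, with marginal $\rho_R$. The mean, variance, and third central moment of $-\log p_i$ under $p$ are $H$, $V$, and $\mu_3$. The maximally entangled state of Schmidt rank $M$ is $\Omega_M$, and $\Phi$ is the standard normal distribution function. A nonnegative matrix is doubly substochastic if all its row and column sums are at most one.

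\begin{definition}[Teleportation fidelity]
Let $\ket\varphi_{A_0B_0}=\sum_j\sqrt{r_j}\ket{jj}$, with $r_1\geq r_2\geq\cdots$, and let $\ket\chi_{A_1B_1}=\sum_l\sqrt{t_l}\ket{ll}$. We define
\[
F(\rho;\varphi\to\chi):=\sup_\Lambda F\big(\psi_{BR}\ot\chi,\ \Lambda(\psi_{AR}\ot\varphi)\big)\,,
\]
where $\Lambda$ is an LOCC channel taking Alice's $AA_0$ to $A_1$ and Bob's $B_0$ to $BB_1$. When $A_1B_1$ is trivial we write $F(\rho;\varphi)$, whose square is the optimal entanglement fidelity.
\end{definition}
Every LOCC channel is \emph{separable}, meaning that it has Kraus operators of the form $C_k\ot D_k$.

\begin{definition}[Partially smoothed conditional min-entropy~\cite{ABJT}]
For a state $\omega_{AR}$ and $\eps\in[0,1)$,
\[
H_{\min}^\eps(A|\dot R)_\omega:=-\log\min\{\lambda\mid 0\leq\sigma_{AR}\leq\lambda\id_A\ot\omega_R,\ \sigma_R\leq\omega_R,\ F(\omega,\sigma)^2\geq1-\eps^2\}\,.
\]
\end{definition}
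The reduction in \cite[Lemma 1 and Theorem 1]{AR} reads
\begin{align}\label{eq:QP}
e^{-H_{\min}^\eps(A|\dot R)_\psi}=\min\Big\{\sum_ig_i^2\ \Big|\ \sum_ip_ig_i\geq\sqrt{1-\eps^2},\ 0\leq g_i\leq1\Big\}\,.
\end{align}

\section{Reduction for pure resources}\label{sec:red}
Consider doubly substochastic matrices $\Gamma$ with rows indexed by pairs $(i,l)$ and columns by $j$. Define the concave program
\begin{align}\label{eq:f}
f(p,r,t):=\max_\Gamma\sum_{i,j}p_i\sqrt{r_j\tau_{ij}}\,,\qquad\text{where}\quad\tau_{ij}:=\sum_lt_l\,\Gamma_{il,j}\,.
\end{align}
We will show that it equals the teleportation fidelity.

Neither quantity changes when zeros are appended to $r$ or $t$. For the fidelity, this is because one can pass between the smaller and larger spaces by local channels that fix $\varphi$ and $\chi$. We may therefore assume $|B_0|=|BB_1|=N$ when convenient. Then $\Gamma$ is square and is dominated entrywise by a doubly stochastic matrix, so a doubly stochastic maximizer exists.

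The converse rests on the fact that \eqref{eq:f} has nearly optimal dual variables which are monotone in $j$ for all $i$ simultaneously.

\begin{lemma}\label{lem:dual}
For every $\delta>0$ there are numbers $0<c_{i1}\leq\dots\leq c_{iN}$, for $i=1,\dots,d$, such that for every doubly substochastic $\Gamma$ and every nonnegative array $\tilde r_{ij}$,
\begin{align}\label{eq:dual}
2\sum_{i,j}p_i\sqrt{\tilde r_{ij}\tau_{ij}}\leq2f(p,r,t)+\delta+\sum_{i,j}c_{ij}(\tilde r_{ij}-r_j)\,.
\end{align}
\end{lemma}
\begin{proof}
Since $2\sqrt{xy}=\inf_{c>0}(cx+y/c)$ for $x,y\geq0$, we have
\[
2f=\max_\Gamma\inf_{c_{ij}>0}\ \sum_{i,j}\big(c_{ij}r_j+p_i^2\tau_{ij}/c_{ij}\big)\,.
\]
The objective is affine in $\Gamma$, which ranges over a compact convex set, and is convex and continuous in $c$. Sion's minimax theorem lets us exchange the two optimizations. The maximum over $\Gamma$ is then a linear program, and its dual gives
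\[
2f=\inf\Big\{\sum_{i,j}c_{ij}r_j+\sum_ju_j+\sum_{i,l}v_{il}\ \Big|\ u_j+v_{il}\geq\frac{p_i^2t_l}{c_{ij}},\ \ c>0,\ \ u,v\geq0\Big\}\,.
\]
Take a feasible point of value at most $2f+\delta$ with all $u_j>0$. Lower $c_{ij}$ to its least feasible value, which is $\gamma_i(u_j)$ for
\[
\gamma_i(u):=\max_l\frac{p_i^2t_l}{u+v_{il}}>0\,.
\]
Each $\gamma_i$ is nonincreasing. As $r$ is nonincreasing, the rearrangement inequality shows that sorting $u$ into nonincreasing order does not increase $\sum_jr_j\sum_i\gamma_i(u_j)$. After sorting, $c_{ij}=\gamma_i(u_j)$ is feasible and nondecreasing in $j$. Finally,
\[
2\sum_{i,j}p_i\sqrt{\tilde r_{ij}\tau_{ij}}
\leq\sum_{i,j}c_{ij}\tilde r_{ij}+\sum_{i,l,j}\Gamma_{il,j}\frac{p_i^2t_l}{c_{ij}}
\leq\sum_{i,j}c_{ij}\tilde r_{ij}+\sum_ju_j+\sum_{i,l}v_{il}\,,
\]
and the last two sums total at most $2f+\delta-\sum_{i,j}c_{ij}r_j$.
\end{proof}

\begin{theorem}\label{thm:main}
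For every source $\rho$ and all pure states $\varphi$ and $\chi$,
\[
F(\rho;\varphi\to\chi)=f(p,r,t)\,.
\]
This value is attained with one classical message from Alice to Bob, and no separable channel exceeds it.
\end{theorem}
The protocol combines the random permutations used in pure state conversion~\cite{Nielsen} with a Fourier measurement, as in teleportation. The tail estimate \eqref{eq:tail} in the converse is in the spirit of Vidal's monotones~\cite{Vidal} and their extension to separable operations by Gheorghiu and Griffiths~\cite{GG}. Here it has to hold for every eigenvector of the source in one common basis.

\begin{proof}
We begin with achievability. Let $\Gamma$ be a doubly stochastic maximizer. By Birkhoff's theorem there are bijections $\beta_k:(i,l)\mapsto j$ and probabilities $q_k>0$ with $\Gamma_{il,j}=\sum_kq_k\mathbf1_{\{\beta_k(i,l)=j\}}$. Let $\zeta$ be a primitive $d$th root of unity. For $x=1,\dots,d$, define operators from $AA_0$ to $A_1$ by
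\[
C_{kx}=\sqrt{\frac{q_k}d}\ \sum_{i}\sum_{l:\,t_l>0}\zeta^{ix}\sqrt{\frac{t_l}{\tau_{i,\beta_k(i,l)}}}\ \ket l\bra{i,\beta_k(i,l)}\,.
\]
The denominators are at least $q_kt_l>0$. In $\sum_xC_{kx}^*C_{kx}$ the terms with different values of $i$ cancel. Summing also over $k$ gives the projector onto the span of those $\ket{ij}$ with $\tau_{ij}>0$. Thus the $C_{kx}$ can be completed to an instrument, and the added outcomes contribute nonnegatively to the squared fidelity.

On receiving $(k,x)$, Bob applies the unitary $\ket{\beta_k(i,l)}\mapsto\zeta^{-ix}\ket{il}$. The resulting unnormalized vector has overlap $\sqrt{q_k/d}\,b_k$ with $\ket\psi\ket\chi$, where
\[
b_k=\sum_{i}\sum_{l:\,t_l>0}p_it_l\sqrt{r_{\beta_k(i,l)}/\tau_{i,\beta_k(i,l)}}\,.
\]
The fidelity is therefore at least $(\sum_kq_kb_k^2)^{1/2}\geq\sum_kq_kb_k=\sum_{i,j}p_i\sqrt{r_j\tau_{ij}}=f$.

For the converse, take a channel with Kraus operators $C_k\ot D_k$ and fidelity $F>0$. Define vectors in $BB_1$ by
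\[
\ket{z_{kil}}=\big(\bra lC_k\ot D_k\big)\ket i_A\ket\varphi_{A_0B_0}\,.
\]
Then $F^2=\sum_k|a_k|^2$ with $a_k=\sum_{i,l}p_i\sqrt{t_l}\braket{il|z_{kil}}$. Put $q_k=|a_k|^2/F^2$. The QR decomposition of $D_k$ gives an orthonormal basis $e_{k1},\dots,e_{kN}$ of $BB_1$ such that $D_k\ket j\in\mathrm{span}(e_{k1},\dots,e_{kj})$ for all $j$. Set
\[
\Gamma_{il,j}=\sum_kq_k\,|\!\braket{il|e_{kj}}\!|^2\,,\qquad\tilde r_{ij}=\sum_{k,l}|\!\braket{e_{kj}|z_{kil}}\!|^2\,.
\]
This $\Gamma$ is doubly stochastic. Expanding $a_k$ in the basis $e_{kj}$ and applying Cauchy--Schwarz to the sum over $(k,l)$ yields
\begin{align}\label{eq:CS}
F=\sum_k\sqrt{q_k}\,|a_k|
\leq\sum_{i,j}p_i\sum_{k,l}\sqrt{q_kt_l}\,|\!\braket{il|e_{kj}}\!|\,|\!\braket{e_{kj}|z_{kil}}\!|
\leq\sum_{i,j}p_i\sqrt{\tau_{ij}\tilde r_{ij}}\,.
\end{align}

Now fix $0\leq m<N$ and let $\ket{\varphi_{>m}}=\sum_{j>m}\sqrt{r_j}\ket{jj}$. For $j>m$, the vector $e_{kj}$ is orthogonal to $D_k\ket1,\dots,D_k\ket m$. Hence $\braket{e_{kj}|z_{kil}}$ is unchanged when $\varphi$ is replaced by $\varphi_{>m}$. Since the channel preserves the trace, for each $i$ we obtain
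\begin{align}\label{eq:tail}
\sum_{j>m}\tilde r_{ij}\leq\sum_k\big\|(C_k\ot D_k)\ket i\ket{\varphi_{>m}}\big\|^2=\sum_{j>m}r_j\,.
\end{align}
Take $c_{ij}$ from Lemma~\ref{lem:dual} and put $c_{i0}=0$. Summation by parts gives
\[
\sum_jc_{ij}(\tilde r_{ij}-r_j)=\sum_{m=0}^{N-1}(c_{i,m+1}-c_{im})\sum_{j>m}(\tilde r_{ij}-r_j)\leq0\,.
\]
With \eqref{eq:CS} and \eqref{eq:dual} this shows $F\leq f+\delta/2$, for every $\delta>0$.
\end{proof}

For trivial $\chi$, the theorem is \eqref{eq:intro}. If in addition $p$ is uniform and $\varphi$ has Schmidt rank at most $d$, we recover the value $\sum_j\sqrt{r_j/d}$ known from~\cite{HHH,Banaszek}. For $d=1$ we obtain the largest fidelity between $r$ and a distribution majorized by $t$, which is the case treated in~\cite{Nielsen,VJN}.

Next we identify the program with the partially smoothed entropy of the mixed state $\omega_{AA_0R}=\psi_{AR}\ot\varphi_{A_0}$.

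\begin{prop}\label{prop:ent}
For every pure $\varphi$, every integer $M'\geq1$, and every $\eps\in[0,1)$,
\[
F(\rho;\varphi\to\Omega_{M'})^2\geq1-\eps^2\quad\Longleftrightarrow\quad H_{\min}^\eps(AA_0|\dot R)_\omega\geq\log M'\,.
\]
\end{prop}
\begin{proof}
For $t$ uniform on $M'$ points, the arrays $\tau$ occurring in \eqref{eq:f} are exactly those with
\begin{align}\label{eq:tau}
\tau_{ij}\geq0\,,\qquad\sum_j\tau_{ij}\leq1\,,\qquad\sum_i\tau_{ij}\leq1/M'\,.
\end{align}
Necessity is immediate, and for sufficiency take $\Gamma_{il,j}=\tau_{ij}$. We must show that $f$ is the maximum of $F(\omega,\sigma)$ over $0\leq\sigma\leq\id\ot\rho_R/M'$ with $\sigma_R\leq\rho_R$.

Given $\tau$, let $\ket{\xi_j}=\sum_i\sqrt{p_i\tau_{ij}}\ket{ii}_{AR}$. Then $\sigma=\sum_j\ketbra{\xi_j}\ot\ketbra j_{A_0}$ is feasible by \eqref{eq:tau}, and $F(\omega,\sigma)=\sum_{i,j}p_i\sqrt{r_j\tau_{ij}}$.

Conversely, dephasing $A_0$ preserves feasibility and does not lower the fidelity, so let $\sigma=\sum_j\sigma_j\ot\ketbra j$. As in~\cite{AR}, pass to the $d\times d$ matrices $\theta_j$ with entries $\bra{ii}\sigma_j\ket{i'i'}/\sqrt{p_ip_{i'}}$. They satisfy $0\leq\theta_j\leq\id/M'$ and $\sum_j\bra i\theta_j\ket i\leq1$. With $\ket p=\sum_ip_i\ket i$, we have
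\[
F(\omega,\sigma)=\sum_j\sqrt{r_j\bra p\theta_j\ket p}\,.
\]
Let $\ket{g_j}=\theta_j\ket p/\sqrt{\bra p\theta_j\ket p}$, or zero if the denominator vanishes. Cauchy--Schwarz gives $\ketbra{g_j}\leq\theta_j$, so $\tau_{ij}=|\!\braket{i|g_j}\!|^2$ satisfies \eqref{eq:tau}. Moreover $\sqrt{\bra p\theta_j\ket p}=\braket{p|g_j}\leq\sum_ip_i\sqrt{\tau_{ij}}$. Hence $F(\omega,\sigma)\leq f$.
\end{proof}

For $\varphi=\Omega_M$, concavity allows us to take $\tau_{ij}=g_i^2/M$, and so
\begin{align}\label{eq:flat}
F(\rho;\Omega_M\to\Omega_{M'})=\max\Big\{\sum_ip_ig_i\ \Big|\ \sum_ig_i^2\leq M/M',\ 0\leq g_i\leq1\Big\}\,.
\end{align}
By \eqref{eq:QP}, merging $\psi$ with purified distance $\eps$ is possible precisely when $\log(M/M')\geq-H_{\min}^\eps(A|\dot R)_\psi$. No better converse for state merging can therefore improve \eqref{eq:converse}, apart from rounding $M$ to an integer.

\section{Asymptotic expansion}\label{sec:asym}
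From now on $\chi$ is trivial. We first bound \eqref{eq:intro} in terms of the tail $T(x):=\sum_{j:\,r_j\leq x}r_j$ of the resource.

\begin{lemma}\label{lem:sand}
For every $\delta\in(0,1]$,
\[
\sum_ip_i\sqrt{T(\delta p_i)}-\sqrt\delta\ \leq\ F(\rho;\varphi)\ \leq\ \sum_ip_i\sqrt{T(p_i/\delta)}+\sqrt\delta\,.
\]
\end{lemma}
\begin{proof}
For the lower bound, put $T_i=T(\delta p_i)$ and $\Gamma_{ij}=r_j\mathbf1_{\{r_j\leq\delta p_i\}}/\max\{T_i,\delta\}$. Row sums are at most one. A column with $r_j>0$ has at most $\delta/r_j$ nonzero entries, each at most $r_j/\delta$. Thus $\Gamma$ is feasible, and
\[
\sum_j\sqrt{r_j\Gamma_{ij}}=\frac{T_i}{\sqrt{\max\{T_i,\delta\}}}\geq\sqrt{T_i}-\sqrt\delta\,.
\]
For the upper bound, take any feasible $\Gamma$. By Cauchy--Schwarz in $j$, the pairs with $r_j\leq p_i/\delta$ contribute at most $\sum_ip_i\sqrt{T(p_i/\delta)}$. The other pairs have $p_i<\delta r_j$, so they contribute at most
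\[
\sum_{i,j}\sqrt{p_ir_j}\sqrt{\delta r_j\Gamma_{ij}}\leq\Big(\delta\sum_{i,j}r_j\Gamma_{ij}\Big)^{1/2}\leq\sqrt\delta\,.\qedhere
\]
\end{proof}

Call a protocol \emph{two-stage} if it has the following form. First, LOCC on the resource alone produces an exact maximally entangled state $\Omega_M$, where $M\geq1$ may be random and is known to both parties. Then any LOCC protocol is run on the source and $\Omega_M$. This includes applying any compression code chosen according to $M$ and teleporting its output.

Let $m^\star(n,\eps)$ be the least $m$ with $F(\rho^{\ot n};\varphi^{\ot m})^2\geq1-\eps$, and let $m^\star_{\rm ts}(n,\eps)$ be the same quantity for two-stage protocols. Write $H'$ and $V'$ for the mean and variance of $-\log r_j$ under $r$. For $V,V'>0$, let $X$ and $X'$ be independent $\mathcal N(0,V)$ variables and set
\begin{gather*}
Q_b(x)=\Phi\Big(\frac{b-x}{\sqrt{V'H/H'}}\Big)\,,\\
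G(b)=\E\sqrt{Q_b(X)Q_b(X')}\,,\qquad G_{\rm ts}(b)=\E\min\{Q_b(X),Q_b(X')\}\,.
\end{gather*}
Both $G$ and $G_{\rm ts}$ are continuous and increase strictly from $0$ to $1$.

\begin{theorem}\label{thm:second}
If $V,V'>0$, then for every $\eps\in(0,1)$,
\begin{align*}
H'\,m^\star(n,\eps)&=nH+\sqrt n\,G^{-1}(1-\eps)+o(\sqrt n)\,,\\
H'\,m_{\rm ts}^\star(n,\eps)&=nH+\sqrt n\,G_{\rm ts}^{-1}(1-\eps)+o(\sqrt n)\,,
\end{align*}
and $G^{-1}(1-\eps)<G_{\rm ts}^{-1}(1-\eps)$.
\end{theorem}
\begin{proof}
The positive numbers $Q_b(X)$ and $Q_b(X')$ are almost surely distinct, so their geometric mean exceeds their minimum. Hence $G>G_{\rm ts}$, which is the last claim. Both optimal fidelities are monotone in $m$. It therefore suffices to show that their squares tend to $G(b)$ and $G_{\rm ts}(b)$ when $mH'=nH+b\sqrt n+O(1)$.

Let $p$, $r$, and $T$ now refer to the tensor powers. Let $Z_n$ be $-\log p_i$ under $p$, and $Z'_m$ be $-\log r_j$ under $r$. By the central limit theorem, the distribution functions of $(Z_n-nH)/\sqrt n$ and $(Z_m'-nH)/\sqrt n$ converge uniformly to those of $\mathcal N(0,V)$ and $\mathcal N(b,V'H/H')$. In particular, uniformly in $x$,
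\begin{align}\label{eq:T}
T\big(e^{-nH-x\sqrt n+O(\log n)}\big)=Q_b(x)+o(1)\,.
\end{align}
Lemma~\ref{lem:sand} with $\delta=1/n$ gives $F(\rho^{\ot n};\varphi^{\ot m})\to\E\sqrt{Q_b(X)}=\sqrt{G(b)}$.

Next take any two-stage protocol and put $U=(\log M-nH)/\sqrt n$. Applying Lemma~\ref{lem:sand} to $\Omega_M$ gives, uniformly in $M$,
\[
F(\rho^{\ot n};\Omega_M)\leq\Pr[Z_n\leq\log(nM)]+n^{-1/2}=\Phi(U/\sqrt V)+o(1)\,.
\]
Averaging the square over $M$, the squared fidelity is at most $\Pr[U\geq\max\{X,X'\}]+o(1)$, with $X,X'$ independent of $U$.

By Vidal's theorem~\cite{Vidal}, the sum of all but the $k$ largest Schmidt probabilities does not increase on average under LOCC. Since $r_j\leq1/j$, this gives
\[
\E\,(1-k/M)_+\leq\sum_{j>k}r_j\leq T(1/k)\,.
\]
For fixed $x$, choose $k=\lfloor e^{nH+x\sqrt n}/n\rfloor$. Then \eqref{eq:T} yields $(1-\frac1n)\Pr[U\geq x]\leq Q_b(x)+o(1)$. By Fatou's lemma, the upper limit of the squared fidelity is at most $\E\,Q_b(\max\{X,X'\})=G_{\rm ts}(b)$.

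To attain this, measure the type of $\varphi^{\ot m}$ in its Schmidt basis, as in~\cite{BBPS}. The yield $M$ is the size of the observed type class, whose probability is $Me^{-Z_m'}$. There are polynomially many types, so $\log M=Z_m'+O(\log n)$ with probability tending to one. The cut-off code followed by teleportation has fidelity at least $\sum_{i\leq M}p_i\geq\Pr[Z_n\leq\log M]$. The mean square of this last quantity tends to $G_{\rm ts}(b)$.
\end{proof}

For example, let $\varphi$ be a copy of $\psi$ and let $m=n$. Then $b=0$ and $Q_0(X)$ is uniform on $[0,1]$. For every source with $V>0$, the proof gives
\[
\lim_{n\to\infty}F(\rho^{\ot n};\psi^{\ot n})^2=\Big(\int_0^1\!\sqrt u\,du\Big)^2=\frac49\,,\qquad\text{whereas}\quad G_{\rm ts}(0)=\frac13\,.
\]

\section{Application to quantum data compression}\label{sec:qc}
By \eqref{eq:flat}, any slack in \eqref{eq:converse} beyond rounding comes from granting free classical communication. We now measure that slack.

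An $(M,K)$ \emph{code} consists of an instrument $\{\mathcal C_k\}_{k=1}^K$ from $A$ to $\mathbb C^M$ and decoding channels $\mathcal D_k$ back to $A$. Let $F_K(\rho,M)$ be the largest fidelity between $\psi$ and $\sum_k\mathcal D_k\circ\mathcal C_k(\psi)$. Ordinary compression is the case $K=1$. We also put $F_\infty(\rho,M):=F(\rho;\Omega_M)$, so that $F_K\leq F_\infty$ by teleportation. Let $M_K^\star(\rho,\eps)$ be the least $M$ with $F_K^2\geq1-\eps$. By \eqref{eq:QP} and \eqref{eq:flat}, $M_\infty^\star$ is the least integer satisfying \eqref{eq:converse}.

Call $\rho$ \emph{nonlattice} if the numbers $\log p_i$ do not all lie in one arithmetic progression. This holds for almost every spectrum of rank $d\geq3$, and never for a qubit. Set $s_1=0$ and $s_\infty=\log(e/2)$. For $2\leq K<\infty$, with $L=K-1$ and $\kappa=\sqrt{K/L}$, set
\begin{align}\label{eq:sK}
s_K=\frac{\operatorname{arsinh}(1/\sqrt L)}{\sqrt L}+\log(2\kappa^2)-(1+\kappa)\log(1+\kappa)+\frac{K-2}{\sqrt{KL}}\,.
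\end{align}
Taylor expansion in $1/L$ gives $s_K=s_\infty-\frac{\log2}{2K}+O(K^{-2})$.

\begin{theorem}\label{thm:qc}
Let $\rho$ be nonlattice, $\eps\in(0,1)$, and $z=\Phi^{-1}(\sqrt{1-\eps})$. For each fixed $K\in\{1,2,\dots,\infty\}$,
\[
\log M_K^\star(\rho^{\ot n},\eps)=nH+\sqrt{nV}z-\tfrac12\log(2\pi nV)-\frac{z^2}2+\frac{\mu_3(z^2-1)}{6V}-s_K+o(1)\,.
\]
In particular, $\log M_K^\star$ exceeds the bound \eqref{eq:converse} by $s_\infty-s_K+o(1)$.
\end{theorem}
For $K=1$ this is what results from combining~\cite{FG} with Strassen's classical expansion~\cite{Strassen}. The new content is the dependence on $K$. The theorem forces $s_K$ to be nondecreasing, so the Taylor expansion shows that the gap is positive for every finite $K$. In qubits, the savings are as follows.
\[
\begin{array}{c|ccccc}
K&1&2&3&4&\infty\\\hline
s_K/\log2&0&0.202&0.279&0.319&0.443
\end{array}
\]
The proof needs two one-shot statements.

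\begin{prop}\label{prop:K}
For $M\leq d$ and finite $K$,
\[
F_K(\rho,M)=\max_S\tr[\rho\sqrt S]=\max_S\sum_ip_i\sqrt{\lambda_i(S)}\,,
\]
where $S=\sum_{k=1}^Kq_kP_k$ ranges over convex combinations of $K$ projectors of rank $M$, and $\lambda_i(S)$ is the $i$th largest eigenvalue.
\end{prop}
\begin{proof}
The two maxima agree by von Neumann's trace inequality, as the set of operators $S$ is unitarily invariant. Given $S$, write $P_k=W_kW_k^*$ with isometries $W_k:\mathbb C^M\to A$. Encode with the Kraus operators $\sqrt{q_k}W_k^*S^{-1/2}$, completed arbitrarily on $\ker S$, and decode with $W_k$. The squared fidelity is at least $\sum_kq_k|\tr[P_kS^{-1/2}\rho]|^2\geq\tr[\rho\sqrt S]^2$.

For the converse we bound each branch by a Ky Fan norm, as Farber and Gour do for $K=1$~\cite{FG}. Fix $k$ and let $E_k=\mathcal C_k^*(\id)$. Write the Kraus operators of $\mathcal C_k$ as $C_a\sqrt{E_k}$ with $\sum_aC_a^*C_a\leq\id$, and those of $\mathcal D_k$ as $D_b$. The branch contributes $\nu(\sqrt{E_k}\rho)^2$ to the squared fidelity, where $\nu$ is the seminorm
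\[
\nu(Y)=\Big(\sum_{a,b}|\tr[C_aYD_b]|^2\Big)^{1/2}.
\]
It is at most one on $\ket x\!\bra y$ for unit vectors $x,y$, so $\nu(Y)\leq\|Y\|_1$. Also, $\nu(Y)^2\leq M\sum_{a,b}\|C_aYD_b\|_2^2\leq M^2\|Y\|_\infty^2$. Split each singular value $y_i$ of $Y$, in decreasing order, as $(y_i-y_M)_++\min\{y_i,y_M\}$. Applying the two bounds to the two parts gives $\nu(Y)\leq y_1+\dots+y_M$.

For $Y=\sqrt{E_k}\rho$, this sum is $f_k=\tr[U_k^*\sqrt{E_k}\rho W_k]$ for some isometries $U_k,W_k:\mathbb C^M\to A$. Put $q_k=f_k^2/\sum_{k'}f_{k'}^2$ and form the block rows $U=(\sqrt{E_k}U_k)_k$ and $W=(\sqrt{q_k}W_k)_k$. Then $UU^*\leq\id$, and $S=WW^*$ has the required form. By the trace inequality, the fidelity is at most
\[
\Big(\sum_kf_k^2\Big)^{1/2}=\tr[U^*\rho W]\leq\sum_ip_i\sqrt{\lambda_i(S)}\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:groups}
Let $K\geq2$ and $KM\leq d$.
\begin{enumerate}
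\item[(i)] Every partition of $\{1,\dots,KM\}$ into sets $J_1,\dots,J_M$ of size $K$ satisfies
\[F_K(\rho,M)\geq\sum_j\Big(\sum_{i\in J_j}p_i^2\Big)^{1/2}.\]
\item[(ii)] Let $I_j=\{j\}\cup\{KM-Lj+1,\dots,KM-L(j-1)\}$ and $h_j=\sum_{i\in I_j}p_i^2$. For all $y_1\geq\dots\geq y_M>0$,
\[F_K(\rho,M)\leq\tfrac12\sum_j(h_j/y_j+y_j)\,.\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $J_j=\{i_{j1},\dots,i_{jK}\}$ and let $\zeta$ be a primitive $K$th root of unity. Let $P_k$ project onto the span of the $M$ orthogonal vectors $\sum_l\zeta^{kl}p_{i_{jl}}\ket{i_{jl}}$. Then $S=\frac1K\sum_kP_k$ is diagonal, with entry $p_i^2/\sum_{i'\in J_j}p_{i'}^2$ at $i\in J_j$. Now apply Proposition~\ref{prop:K}.

(ii) We use a subspace version of the block matrix inequality behind Hoffman's bound on the chromatic number~\cite{Hoffman}. Write $S=WW^*$ with $W=(\sqrt{q_k}W_k)_k$. The $KM\times KM$ matrix $W^*W$ has diagonal blocks $q_k\id_M$, and its eigenvalues $\lambda_1\geq\dots\geq\lambda_{KM}$ are those of $S$ up to zeros.

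For $m\leq M$, let $\mathcal T$ be spanned by its top $m$ eigenvectors. In each block, choose an $m$-dimensional subspace containing the projection of $\mathcal T$ onto that block. Their direct sum $\mathcal L$ contains $\mathcal T$, and the trace of $W^*W$ over $\mathcal L$ is $m\sum_kq_k=m$. The orthogonal complement of $\mathcal T$ in $\mathcal L$ has dimension $Lm$, so the trace over it is at least the sum of the $Lm$ smallest eigenvalues. Therefore
\[
\sum_{j\leq m}\sum_{i\in I_j}\lambda_i\leq m\qquad(1\leq m\leq M)\,.
\]
Summation by parts gives $\sum_jy_j\sum_{i\in I_j}\lambda_i\leq\sum_jy_j$. The claim follows on summing $2p_i\sqrt{\lambda_i}\leq p_i^2/y_j+y_j\lambda_i$ over $i\in I_j$ and over $j$.
\end{proof}

To make the two bounds meet we use a theorem of Wang and Wang~\cite{WW} on complete mixability. \emph{If a distribution on $[\alpha,\beta]$ has a nonincreasing density and mean at least $\alpha+(\beta-\alpha)/K$, then there are $K$ random variables, each with this distribution, whose sum is almost surely constant.} Grouping one large value with $K-1$ small ones and mixing the middle range is also the structure of their optimal coupling.

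\begin{proof}[Proof of Theorem~\ref{thm:qc}]
\emph{The spectrum near the cut-off.} Let $p_i$ denote the ordered eigenvalues of $\rho^{\ot n}$, and define $Z_n$ as before. For nonlattice summands, the Edgeworth expansion \cite[\S XVI.4, Theorem 1]{Feller} states that, uniformly in $x$,
\[
\Pr[Z_n\leq nH+x\sqrt{nV}]=\Phi(x)+\frac{\mu_3(1-x^2)\Phi'(x)}{6V^{3/2}\sqrt n}+o(n^{-1/2})\,.
\]
Put $\gamma=nH+\sqrt{nV}z+\mu_3(z^2-1)/(6V)$ and $w=\Phi'(z)/\sqrt{nV}$. Then
\[
\Pr[Z_n\leq\gamma+u]=\sqrt{1-\eps}+w(u+o(1))
\]
locally uniformly in $u$, and every unit interval has probability $O(w)$, uniformly in its position. Integrating $e^{\pm Z_n}$ and using the latter bound on the tails, we get
\[
\#\{i:p_i\geq e^{-\gamma-u}\}=we^\gamma(e^u+o(1))\,,\qquad\sum_{i:\,p_i<e^{-\gamma-u}}p_i^2=we^{-\gamma}(e^{-u}+o(1))\,.
\]
Fix $a\in\mathbb R$ and let $M=\lceil we^{\gamma+a}\rceil$. By monotonicity, locally uniformly in $x>0$,
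\begin{equation}\label{eq:zipf}
\begin{gathered}
p_{\lceil xM\rceil}=\frac wM\Big(\frac1x+o(1)\Big)\,,\qquad\sum_{i>xM}p_i^2=\frac{w^2}M\Big(\frac1x+o(1)\Big)\,,\\
\sum_{i\leq xM}p_i=\sqrt{1-\eps}+w\,(a+\log x+o(1))\,.
\end{gathered}
\end{equation}
We will prove
\begin{align}\label{eq:goal}
F_K(\rho^{\ot n},M)=\sum_{i\leq M}p_i+w\,(s_K+o(1))\,.
\end{align}
The target fidelity is then eventually reached if $a>-s_K$ and missed if $a<-s_K$. Hence $\log M_K^\star=\gamma+\log w-s_K+o(1)$, which is the theorem. For finite $K$ we have $KM\leq d^n$ for large $n$, because $H<\log d$. For $K=1$, \eqref{eq:goal} is immediate from Proposition~\ref{prop:K}.

\emph{The constant.} Let $2\leq K<\infty$. On $(0,1]$ define
\[
h(x)=\frac1{x^2}+\frac L{(K-Lx)^2}\,,\qquad x_0=\frac K{2L}\,,\qquad\eta(x)=\sqrt{h(\min\{x,x_0\})}\,.
\]
By \eqref{eq:zipf}, $h_j=(w/M)^2(h(j/M)+o(1))$ uniformly for $j/M$ bounded away from zero. For $x\leq x_0$ we have $K-Lx\geq Lx$, and so $h'(x)\leq0$. Thus $\eta$ is nonincreasing, and $\eta(x)\geq1/x$. Direct calculation gives
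\begin{align}\label{eq:h}
h(x_0)=\frac{4L}K\,,\qquad\int_{x_0}^1h(x)\,dx=(1-x_0)h(x_0)\,,\qquad\int_0^1\Big(\eta(x)-\frac1x\Big)dx=s_K\,.
\end{align}
For the last identity, the substitution $u=x/(K-Lx)\in(0,1/L]$ on $(0,x_0]$ turns $\eta(x)\,dx$ into
\[
\Big(1+\frac1u-\frac K{1+Lu}\Big)\frac{du}{\sqrt{1+Lu^2}}\,.
\]
The first term integrates to $\operatorname{arsinh}(1/\sqrt L)/\sqrt L$ and the third to $-\kappa\log(1+\kappa)$. The second, combined with $-\int_0^1dx/x$, gives $\log\frac{2\kappa^2}{1+\kappa}$. Adding $\int_{x_0}^1\eta=(K-2)/\sqrt{KL}$ produces \eqref{eq:sK}.

\emph{Upper bound.} Fix $\delta\in(0,\frac12)$ and use Lemma~\ref{lem:groups}(ii) with the nonincreasing sequence $y_j=\max\{p_j,\frac wM\eta(\max\{j/M,\delta\})\}$. This gives
\[
F_K-\sum_{j\leq M}p_j\leq\sum_{j\leq M}\Big(\frac{h_j}{2y_j}+\frac{y_j}2-p_j\Big)=\sum_{j\leq M}\frac{(y_j-p_j)^2+h_j-p_j^2}{2y_j}\,.
\]
For $j\leq\delta M$ we have $y_j\geq w/(\delta M)$ and $h_j-p_j^2\leq Lp_M^2$. We also have $0\leq y_j-p_j\leq\frac wM(\sqrt L+o(1))$, since $\eta(\delta)\leq1/\delta+\sqrt L$. These terms total at most $w(L\delta^2+o(1))$. For $j>\delta M$ we have $y_j=\frac wM(\eta(j/M)+o(1))$. Divided by $w$, these terms form a Riemann sum whose limit, by \eqref{eq:h}, is
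\[
\int_\delta^1\Big(\frac h{2\eta}+\frac\eta2-\frac1x\Big)dx=\int_\delta^1\Big(\eta-\frac1x\Big)dx\leq s_K\,.
\]
Letting $\delta\to0$ proves the upper bound in \eqref{eq:goal}.

\emph{Lower bound.} Put $m=\lfloor x_0M\rfloor$ and use Lemma~\ref{lem:groups}(i) with $J_j=I_j$ for $j\leq m$. The differences $\sqrt{h_j}-p_j$ are nonnegative, so Fatou's lemma gives
\[
\sum_{j\leq m}(\sqrt{h_j}-p_j)\geq w\Big(\int_0^{x_0}\Big(\eta-\frac1x\Big)dx-o(1)\Big)\,.
\]
This settles $K=2$, where $x_0=1$.

For $K\geq3$, the indices $m<i\leq KM-Lm$ remain. After division by $M$ they fill $[x_0,K/2]$ evenly. If $\xi$ is uniform on this interval, then $\xi^{-2}$ has a decreasing density on $[\alpha,\beta]=[4/K^2,4L^2/K^2]$, with mean $4L/K^2=\alpha+(\beta-\alpha)/K$. By the theorem of Wang and Wang, there are $\xi_1,\dots,\xi_K$, each uniform on $[x_0,K/2]$, with $\sum_k\xi_k^{-2}=4L/K=h(x_0)$ almost surely.

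Draw $M-m$ independent copies of this vector. Sort all $K(M-m)$ coordinates, breaking ties arbitrarily, and assign the index $m+l$ to the $l$th smallest. Each copy thereby defines a set $J_j$ of $K$ indices. By the Glivenko--Cantelli theorem, we can fix a realization in which the $l$th smallest coordinate is $(m+l)/M+o(1)$, uniformly in $l$. By \eqref{eq:zipf}, these sets satisfy $(\sum_{i\in J_j}p_i^2)^{1/2}=\frac wM(\eta(x_0)+o(1))$ uniformly. Their total exceeds $\sum_{m<j\leq M}p_j$ by $w(\int_{x_0}^1(\eta-1/x)\,dx+o(1))$. This proves \eqref{eq:goal} for finite $K$.

\emph{The case $K=\infty$.} The lower bound follows from $F_\infty\geq F_K$ and $s_K\to s_\infty$. For the upper bound, put $m=\lceil M/2\rceil$ and $y=p_m$. Every $g$ feasible in \eqref{eq:flat} with $M'=1$ satisfies
\[
\sum_ip_ig_i\leq\frac{yM}2+\sum_i\Big(p_ig_i-\frac y2g_i^2\Big)\leq\sum_{i\leq m}p_i+\frac{y(M-m)}2+\frac1{2y}\sum_{i>m}p_i^2\,.
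\]
By \eqref{eq:zipf}, the right side is $\sum_{i\leq M}p_i+w(-\log2+\frac12+\frac12+o(1))$, as required.
\end{proof}

The nonlattice assumption enters only through \eqref{eq:zipf}. Proposition~\ref{prop:K} and Lemma~\ref{lem:groups} hold for lattice sources too, but we have not evaluated the constant term for them.

\begin{thebibliography}{99}\small
\bibitem{ABJT} A.~Anshu, M.~Berta, R.~Jain, and M.~Tomamichel, ``Partially smoothed information measures'', arXiv:1807.05630.
\bibitem{AR} D.~Abdelhadi and J.~M.~Renes, ``On the second-order asymptotics of the partially smoothed conditional min-entropy \& application to quantum compression'', arXiv:1905.08268.
\bibitem{Schumacher} B.~Schumacher, ``Quantum coding'', Phys.\ Rev.\ A \textbf{51}, 2738 (1995).
\bibitem{BY} M.~Berta and Y.~Yao, ``Strong converse exponents of partially smoothed information measures'', arXiv:2505.06050.
\bibitem{BCRT} M.~Berta, H.-C.~Cheng, R.~Rubboli, and M.~Tomamichel, ``Strong converse exponent of quantum state merging'', arXiv:2608.27202.
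\bibitem{BCT} M.~Berta, H.-C.~Cheng, and M.~Tomamichel, ``Second-order expansion of privacy amplification under $f$-divergence criteria'', arXiv:2609.11794.
\bibitem{FG} O.~Farber and G.~Gour, ``Classical communication helps single-shot quantum compression'', arXiv:2610.14785.
\bibitem{HHH} M.~Horodecki, P.~Horodecki, and R.~Horodecki, ``General teleportation channel, singlet fraction and quasi-distillation'', arXiv:quant-ph/9807091.
\bibitem{Banaszek} K.~Banaszek, ``Optimal quantum teleportation with an arbitrary pure state'', arXiv:quant-ph/0002088.
\bibitem{Gour} G.~Gour, ``Faithful teleportation with partially entangled states'', arXiv:quant-ph/0402133.
\bibitem{Nielsen} M.~A.~Nielsen, ``Conditions for a class of entanglement transformations'', Phys.\ Rev.\ Lett.\ \textbf{83}, 436 (1999).
\bibitem{VJN} G.~Vidal, D.~Jonathan, and M.~A.~Nielsen, ``Approximate transformations and robust manipulation of bipartite pure-state entanglement'', Phys.\ Rev.\ A \textbf{62}, 012304 (2000).
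\bibitem{Vidal} G.~Vidal, ``Entanglement of pure states for a single copy'', Phys.\ Rev.\ Lett.\ \textbf{83}, 1046 (1999).
\bibitem{GG} V.~Gheorghiu and R.~B.~Griffiths, ``Separable operations on pure states'', Phys.\ Rev.\ A \textbf{78}, 020304(R) (2008).
\bibitem{BBPS} C.~H.~Bennett, H.~J.~Bernstein, S.~Popescu, and B.~Schumacher, ``Concentrating partial entanglement by local operations'', Phys.\ Rev.\ A \textbf{53}, 2046 (1996).
\bibitem{Strassen} V.~Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie'', in \emph{Trans.\ Third Prague Conf.\ Information Theory} (1962), pp.~689--723.
\bibitem{Hoffman} A.~J.~Hoffman, ``On eigenvalues and colorings of graphs'', in \emph{Graph Theory and its Applications} (Academic Press, 1970), pp.~79--91.
\bibitem{WW} B.~Wang and R.~Wang, ``The complete mixability and convex minimization problems with monotone marginal densities'', J.\ Multivariate Anal.\ \textbf{102}, 1344 (2011).
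\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed.\ (Wiley, 1971).
\end{thebibliography}

\end{document}
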